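# The Communication Threshold for Improving on Stochastic Mirror Descent in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the accuracy of multistage Composite Stochastic Mirror Descent for sparse regression (CSMD-SR) can be improved by a method which, like CSMD-SR, runs with the features divided between two machines. Let $n$ be the dimension, $s$ the sparsity, and $\kappa$ the smallest eigenvalue of the regressor covariance. For sample sizes $N$ up to a small power of $n$, we prove that every method exchanging at most $ns^{1-\varepsilon}$ bits needs of order $s/\kappa$ observations to make progress, and then has $\ell_1$-error at least of order $\sigma s/(\kappa\sqrt N)$. Up to logarithms, these are the stage length and the asymptotic rate of CSMD-SR. With $ns$ bits, again up to logarithms, $s$ observations suffice and the error is multiplied by $\sqrt\kappa$. The lower bound is unconditional and allows unlimited time, memory, interaction and data reuse. It rests on a new Gaussian rectangle inequality, proved by a multistage replacement argument.

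## 1 Introduction

We study sparse linear regression with random design. The data are $N$ independent pairs $(\phi_i,\eta_i)$ such that
$$\eta_i=\phi_i^Tx_*+\sigma\xi_i,\qquad i\in[N]:=\{1,\dots,N\}.\tag{1}$$
The unknown $x_*\in\mathbf R^n$ is $s$-sparse, $\|x_*\|_1\le R$, and $\Sigma=\mathbf E\{\phi_i\phi_i^T\}\succeq\kappa I$. For regressors with $\|\phi_i\|_\infty\le\bar\nu$, Bekri, Ilandarideva, Juditsky and Perchet [1, Proposition 3.2] show that CSMD-SR satisfies, with high probability,
$$\|\hat x-x_*\|_1\lesssim R\exp\Big\{-\frac{c\kappa N}{\bar\nu^2s\ln n}\Big\}+\frac{\sigma\bar\nu s}{\kappa}\sqrt{\frac{\ln n}{N}}.\tag{2}$$

Exhaustive search does much better when $\kappa$ is small. For Gaussian regressors it needs only $N\gtrsim s\ln n$, and its error is of order $\sigma s\sqrt{\ln n/(\kappa N)}$. Thus (2) can be optimal only under a restriction on resources.

The resource we count is communication between features. In CSMD-SR the coordinates interact through a few scalars per iteration. If the columns of the design are stored on two machines, the traffic between them is essentially proportional to $N$. We determine how much traffic is needed to improve on (2).

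**Existing approaches and related works.** The Lasso [2, 3] and the multistage method of [4] have the same asymptotic dependence on $\kappa$ as (2). Evidence that such dependence is necessary is either conditional or specific to a class of estimators. Zhang, Wainwright and Jordan treat polynomial-time sparse estimators under a complexity assumption [5], and local minima of separable penalties [6]. Lin, Mirrokni and Woodruff [7] obtain a condition-number barrier from small-set expansion. Kelner, Koehler, Meka and Rohatgi [8] and Buhai, Ding and Tiegel [9] use the conjectured hardness of sparse PCA with a negative spike, which concerns sample sizes below $s^2$. From these last two papers we take the idea of hiding a sparse direction of small variance.

Unconditional bounds are known when *observations* are streamed or distributed [10–13]. For distributed *features*, [14, 15] study estimation of correlations, and [16] determines the communication needed to reach the accuracy of the Lasso. The natural way to show that surpassing this accuracy is costly is to hide two nearly equal columns and appeal to set disjointness [17]. But hashing finds such a pair with $O(\ln n)$ bits per column, so this route stops at $n\ln n$. Our concern is the range between this level and $ns$.

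The proof follows the rectangle method [17], used in Gaussian space by Chakrabarti and Regev [18]. It also uses Lindeberg's replacement principle and polynomial minorants, in the spirit of "bounded independence plus noise" [19]. The passage to regression adapts the rejection kernels of [20]. The upper bound is a sparse version of the iterative Hessian sketch [21].

**Principal contributions.** We show that detecting an almost exact linear relation between $k$ of the $q$ columns on one machine and $k$ of the $q$ columns on another requires $qk^{1-\varepsilon}$ bits (Theorem 2.1). The exponent of $k$ cannot exceed one.

We deduce that, for $s\le N\le n^{c(\varepsilon)}$, a procedure exchanging $B\le ns^{1-\varepsilon}$ bits has error of order $R$ until $N$ reaches the order of $s\kappa^{-1}\ln(ns/B)$. Afterwards its error is at least of order
$$\min\Big\{R,\ \frac{\sigma s}{\kappa}\sqrt{\frac{\ln(ns/B)}{N}}\Big\}$$
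(Theorem 3.1). With $ns$ bits, up to logarithms, the accuracy of exhaustive search is attained (Proposition 3.1). So the dependence of (2) on $\kappa$ cannot be improved until the machines can exchange almost $s$ complete rows of the design.

**Organization and notation.** Section 2 treats the generic testing problem and Section 3 applies it to regression. Proofs are in the appendix.

We write $\gamma$ for the standard Gaussian law on $\mathbf R^N$ and $|\cdot|$ for the Euclidean norm. Densities, norms $\|f\|_{L_p}$ and products $\langle f,g\rangle$ refer to $\gamma$, and $\gamma(f)=\int f\,d\gamma$. The vector $\Xi\sim\gamma$ is always independent of everything introduced before it. We put $T_\rho f(x)=\mathbf E f(\rho x+\sqrt{1-\rho^2}\,\Xi)$ and $\|x\|_\Sigma^2=x^T\Sigma x$.

## 2 Multistage lower bound for detecting a sparse linear relation

### 2.1 Problem statement

Fix an integer $K\ge2$. In this section and in Sections A.2–A.3, constants depend only on $K$, and $k$ is an even integer, sufficiently large in terms of $K$. Put
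$$\Lambda=k^{1/(8K)},\qquad m=k\Lambda^{-16}=k^{1-2/K}.$$
Given $\varkappa\in[e^{-\Lambda},1/2]$, define positive weights by
$$u_b^2=u_1^2\,\varkappa^{(2b/k-1)_+},\quad b\in[k],\qquad \sum_bu_b^2=1-\varkappa.\tag{3}$$
The first $k/2$ weights are equal, the others decay geometrically, and $1/(2k)\le u_1^2\le2/k$.

One machine holds $X=[X_1,\dots,X_q]\in\mathbf R^{N\times q}$, and the other holds $Y$ of the same size. They must distinguish two laws.

- Under $\mathbf P_0$, the matrices $X$ and $Y$ are independent with law $\gamma^q$.
- Under $\mathbf P_1$, draw $X\sim\gamma^q$ and an independent uniform injection $S:[k]\to[q]$, and set
$$W=\sum_bu_bX_{S_b}+\sqrt\varkappa\,\Xi.\tag{4}$$
Then draw $(Y,S')$ as a conditionally independent copy of $(X,S)$ given $W$.

Under $\mathbf P_1$, given $(S,S')$, the rows of $[X,Y]$ are i.i.d. Gaussian. Each matrix alone has law $\gamma^q$, and the entries of $X_{S_b}$ and $Y_{S'_{b'}}$ in the same row have covariance $u_bu_{b'}$.

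A *$B$-bit protocol* is an interactive procedure, with shared and private randomness, which exchanges at most $B$ bits on every input. Local computation is unrestricted.

For a set $\mathcal A$ of matrices, let $\alpha_{\mathcal A}$ be the density of (4) when $X$ is conditioned to lie in $\mathcal A$. Since $W\sim\gamma$, Bayes' formula gives
$$\mathbf P_1(\mathcal A\times\mathcal A')=\mathbf P_0(\mathcal A\times\mathcal A')\,\langle\alpha_{\mathcal A},\alpha_{\mathcal A'}\rangle.\tag{5}$$

### 2.2 Replacing one column

The building block is a one-sided polynomial approximation which survives large adversarial displacements of its argument.

**Proposition 2.1.** *There is $d=d(K)$ with the following property. Let $g\le e^D$ be a probability density, and let*
$$D\ge3\ln k,\qquad 1\le M\le k^2,\qquad \rho>0,\qquad \rho^2\max\{D,M\}\le1/\Lambda.$$
*Then there are a polynomial $P$ of degree at most $d$ and a set $E\subset\mathbf R^N$ such that $\gamma(P)\ge1-3k^{-3}$, $\|P\|_{L_2}\le2$, $\gamma(E)\le k^{-6}$, and*
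$$\min\{T_\rho g(x+v),2\}\ge P(x+v)\qquad\text{for all }x\notin E,\ |v|^2\le M.$$

The hypothesis involves the maximum of $D$ and $M$. Truncating the Hermite expansion of $T_\rho g$ directly would require $\rho^2DM$ to be small, which is too restrictive here.

### 2.3 Main contribution: a rectangle inequality

Put $h=16K+18$. Let $\mathcal T$ be the set of matrices $X$ such that
$$\Big|\frac1q\sum_{i}P(X_i)-\gamma(P)\Big|\le k^{-2}\|P\|_{L_2}\tag{6}$$
for all polynomials $P$ of degree at most $2dh$.

**Theorem 2.1.** *There are $A=A(K)$ and $C=C(K)$ such that the following holds for $q\ge(Nk)^A$.*

*(i) If $\mathcal A,\mathcal A'\subset\mathcal T$ both have $\gamma^q$-measure at least $e^{-qm}$, then*
$$\mathbf P_1(\mathcal A\times\mathcal A')\ge(1-C/\Lambda)\,\mathbf P_0(\mathcal A\times\mathcal A').$$

*(ii) Every protocol exchanging at most $qk^{1-2/K}$ bits, its decision included, satisfies $\mathbf P_1\{\text{accept}\}\le\mathbf P_0\{\text{accept}\}+C/\Lambda$.*

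We outline the argument. The density $\alpha_{\mathcal A}$ need not be close to $1$. With about $q\ln q$ bits, a machine can describe $q/k$ columns well enough to expose their correlation with $W$, and a constant fraction of the time one of them occurs in (4). The two densities in (5) must therefore be treated together.

We couple $X\in\mathcal A$ with a Gaussian matrix and sort the columns into $K+1$ levels by their displacement. Strongly displaced columns are rare. Starting from purely Gaussian sums, for which the product in (5) equals $1$, we insert the true columns in two phases.

- **Preliminary stages.** The machines take turns inserting levels, beginning with the most displaced. While one machine has inserted few columns, its density is very smooth. Proposition 2.1 then lets the other insert strongly displaced columns at negligible loss.
- **Final stage.** The remaining columns are inserted in order of decreasing weight. By the geometric decay in (3), the terms not yet inserted always supply enough smoothing. This makes the bound independent of $\varkappa$.

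**Remark 2.1.** When $N\gtrsim k\ln q$, exhaustive search over $(S,S')$ on $O(k\ln q)$ rows solves the testing problem. Hence $qk$ bits suffice, up to logarithms.

## 3 Sparse linear regression with distributed features

### 3.1 Problem setting

Let $\mathcal M$ be the class of models (1) in which $\xi_i\sim\mathcal N(0,1)$ and $\phi_i\sim\mathcal N(0,\Sigma)$ are independent, $\kappa I\preceq\Sigma\preceq2I$, and $x_*$ is $s$-sparse with $\|x_*\|_1\le R$. The parameters $s,\kappa,\sigma,R$ are known, while $\Sigma$ is not. We take $n$ even.

Each machine holds $n/2$ columns of the design $\Phi=[\phi_1,\dots,\phi_N]^T$ and all the responses. A *$B$-bit estimator* runs a $B$-bit protocol. Each machine then outputs its half of $\hat x$ at no charge.

### 3.2 Lower bound

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $s_0$ with the following property. Suppose that*
$$s_0\le s\le N\le n^c,\qquad e^{-s^c}\le\kappa\le\tfrac14,\qquad0<R\le\sigma e^{s^c},\qquad1\le B\le ns^{1-\varepsilon}.$$
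*Put $L=\ln(ns/B)$ and*
$$\Delta=\begin{cases}R,&N\le c\,sL/\kappa,\\[2pt] \min\Big\{R,\ \dfrac{\sigma s}{\kappa}\sqrt{\dfrac LN}\Big\},&\text{otherwise.}\end{cases}$$
*For every $B$-bit estimator there is a model in $\mathcal M$ under which, with probability at least $9/10$,*
$$\|\hat x-x_*\|_1\ge c\Delta,\qquad\|\hat x-x_*\|_2\ge\frac{c\Delta}{\sqrt s},\qquad\|\hat x-x_*\|_\Sigma^2\ge\frac{c^2\kappa\Delta^2}{s}.$$

**Remark 3.1.** If $s$ is a fixed power of $n$, then $L\asymp\ln n$ for all admissible $B$. The theorem then matches the sample size $s\ln n/\kappa$ and the error $\sigma s\kappa^{-1}\sqrt{\ln n/N}$ of the Lasso [2, 3], up to constants.

To compare with (2), condition the regressors on $\|\phi_i\|_\infty\le\bar\nu=C\sqrt{\ln n}$. This changes the law of the sample by at most $1/n$ in total variation. By the Cauchy–Schwarz inequality, the covariance remains above $\Sigma/2$. The lower bound therefore holds in the setting of [1]. It matches the stage length in (2) up to $\bar\nu^2$, and the asymptotic term up to $\bar\nu$. We do not claim that the number of preliminary stages is optimal.

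**Remark 3.2.** The theorem also constrains centralized algorithms working with $w$-bit numbers. Coordinatewise operations and products with $\Phi^T$ need no communication. A sum or maximum over coordinates costs $O(w)$ bits, and a product with $\Phi$ costs $O(Nw)$. Making a vector of $\mathbf R^n$ available for arbitrary processing costs $O(nw)$. So the bound applies even to methods allowed of order $ns^{1-\varepsilon}/(Nw)$ passes over the data and $s^{1-\varepsilon}/w$ such vectors.

### 3.3 An algorithm above the threshold

**Proposition 3.1.** *Let $w=\ln(nN(1+R/\sigma)/\kappa)$ and $N\ge Cs\ln n$, where $C$ is a large absolute constant. There is an estimator exchanging $O(wns\ln n+w^2(n+N))$ bits which, under every model in $\mathcal M$, satisfies with probability at least $1-1/n$*
$$\|\hat x-x_*\|_\Sigma\lesssim\sigma\sqrt{\frac{s\ln n}N},\qquad\|\hat x-x_*\|_1\lesssim\sigma s\sqrt{\frac{\ln n}{\kappa N}}.$$

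For $N\le n$ and polynomially bounded $R/\sigma$ and $1/\kappa$, the cost is $O(ns\ln^2n)$ bits. The estimator uses exhaustive search on one machine.

**Remark 3.3.** Some upper bound on $N$ is needed in Theorem 3.1. For $N=4n$, Chebyshev iteration computes least squares by exchanging about $n/\sqrt\kappa$ numbers, and thresholding then gives the rate of Proposition 3.1. Our exponent $c$ is small and tends to zero with $\varepsilon$. The threshold for $n^c<N<n$ remains open.

## Appendix A. Proofs

### A.1 Gaussian tools

We use three standard facts [22]. On polynomials of bounded degree, the norms $\|\cdot\|_{L_p}$, $1\le p<\infty$, are equivalent with constants independent of $N$. If $F$ has pure Hermite degree $j$, then $T_tF=t^jF$. For such $F$ and $i\le j$,
$$\mathbf E\|\nabla^iF(\Xi)\|_{\rm HS}^2=\frac{j!}{(j-i)!}\|F\|_{L_2}^2.\tag{7}$$

**Lemma A.1.** *In any dimension, let $g\le e^D$ be a probability density, $D>0$. There is a pair $(\Gamma,U)$ such that $\Gamma\sim\gamma$, $\Gamma+U$ has density $g$, and $\mathrm{Prob}\{|U|>4\sqrt D\}\le e^{-D}$.*

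**Proof.** If a closed set $E$ has $\int_Eg\,d\gamma>e^{-D}$, then $\gamma(E)>e^{-2D}$. By Gaussian concentration [23], its closed $4\sqrt D$-neighborhood $E'$ has measure at least $1-e^{-2D}$. Hence $\int_Eg\,d\gamma\le\gamma(E')+e^{-D}$ for every closed $E$. By Strassen's theorem [24], this inequality implies the existence of the coupling. $\square$

### A.2 Proof of Proposition 2.1

**1°.** Take $(\Gamma,U)$ from Lemma A.1. Put $\bar\rho=\sqrt{1-\rho^2}$ and
$$a=\rho U/\bar\rho,\qquad Z=\rho\Gamma+\bar\rho\,\Xi,\qquad\chi=a^T\Xi-|a|^2/2.$$
The function $T_\rho g$ is the density of $\rho\Gamma+\bar\rho(\Xi+a)$. Shifting $\Xi$ gives $T_\rho g(Z)=\mathbf E\{e^\chi\mid Z\}$.

Let $p=32K$ and
$$\wp(y)=\sum_{j<2p}\frac{y^j}{j!}-(2y)^{2p}.$$
We have $\wp(y)\le\min\{e^y,2\}$. Indeed, a Taylor polynomial of odd degree lies below $e^y$. For $y\ge1/2$, the terms with $j\ge1$ sum to at most $(e^{1/2}-1)(2y)^{2p}$, so $\wp(y)\le1$.

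Set $H=\mathbf 1\{|U|\le4\sqrt D\}\wp(\chi)$ and $F(Z)=\mathbf E\{H\mid Z\}$. Then
$$\min\{T_\rho g,2\}\ge F\quad\text{a.e.}\tag{8}$$
When $|U|\le4\sqrt D$ we have $|a|^2\le32/\Lambda$. Given $a$, the variable $\chi$ is $\mathcal N(-|a|^2/2,|a|^2)$. Since $|e^y-\wp(y)|\le Cy^{2p}e^{|y|}$ and $\Lambda^{-p}=k^{-4}$,
$$\gamma(F)\ge(1-e^{-D})(1-Ck^{-4})\ge1-2k^{-3},\qquad\|F\|_{L_2}^2\le\mathbf EH^2\le2.$$

**2°.** Let $F_j$ be the component of $F$ of Hermite degree $j$. Replacing $\Xi$ by a $t$-correlated copy turns $Z$ into $Z'$, with
$$\mathbf E F_j(Z)F_j(Z')=(\rho^2+t\bar\rho^2)^j\|F_j\|_{L_2}^2.$$
Comparing powers of $t$, the part of $F_j(Z)$ of Hermite degree $i$ in $\Xi$ has squared norm $\binom ji\rho^{2(j-i)}\bar\rho^{2i}\|F_j\|_{L_2}^2$.

Now $H$ has degree at most $2p$ in $\Xi$, and $\|F_j\|_{L_2}^2=\mathbf E\{HF_j(Z)\}$. By the Cauchy–Schwarz inequality,
$$\|F_j\|_{L_2}\le2\cdot2^{j/2}\rho^{j-2p},\qquad j\ge2p.$$

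**3°.** Let $F_j^*(x)=\sup_{|v|^2\le M}|F_j(x+v)|$. Taylor's formula and (7) give
$$\|F_j^*\|_{L_2}\le\sum_{i\le j}\binom jiM^{i/2}\|F_j\|_{L_2}\le2(8M)^p(8/\Lambda)^{j/2-p}.$$
With $d=2p+16K(2p+7)$, the sum of these bounds over $j>d$ is at most $k^{-6}$. In particular, $\sum_jF_j$ converges locally uniformly, and (8) holds everywhere for this continuous version of $F$.

Take $P=\sum_{j\le d}F_j-k^{-3}$ and $E=\{\sum_{j>d}F_j^*>k^{-3}\}$. Chebyshev's inequality gives $\gamma(E)\le k^{-6}$, and the other claims follow from 1°. $\square$

### A.3 Proof of Theorem 2.1

Put $\omega_l=\Lambda^{-8l}$, so that $\omega_K=1/k$, and $r^2=k\Lambda^{-4}$. Let $t_0=1$ and $t_l=2\Lambda\omega_l$ for $l\ge1$. For $0\le l\le K$ set
$$p_l=\omega_l-\omega_{l+1},\qquad M_l=\frac{m\Lambda}{\omega_{l+1}}=\frac{k\Lambda^{-7}}{\omega_l},\qquad D_l=\frac{\Lambda r^2}{t_l}.$$
Note that $p_l\ge\omega_l/2\ge1/(2k)$, $1\le M_l\le k^2$ and $3\ln k\le D_l\le k^2$.

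By Lemma A.1 in dimension $Nq$, we can write $X=G+V$, where $X$ has law $\gamma^q$ conditioned on $\mathcal A$ and $G\sim\gamma^q$. The event
$$\Omega=\{\|V\|_{\rm HS}^2\le16qm,\ \|G\|_{\rm op}\le3\sqrt q\}$$
has probability at least $1-e^{-qm}-e^{-q/2}$. By (6), $\|X\|_{\rm op}\le2\sqrt q$, so $\|V\|_{\rm op}\le5\sqrt q$ on $\Omega$.

We first divide the columns into levels, each with exactly Gaussian moments.

**Lemma A.2.** *On $\Omega$ there are probability vectors $\nu_0,\dots,\nu_K$ on $[q]$, depending measurably on $(X,G)$, such that:*

1. *$\sum_lp_l\nu_l(i)\le1/q$ for every $i$;*
2. *$\nu_l$ is supported on $I_l=\{i:|V_i|^2\le M_l\}$;*
3. *$\sum_i\nu_l(i)P(X_i)=\gamma(P)$ whenever $\deg P\le2d$.*

**Proof.** Write $\omega=\omega_{l+1}$. At most $16q\omega/\Lambda$ indices lie outside $I_l$. Let $\deg P\le2d$ and $\|P\|_{L_2}=1$. By (6) and norm equivalence, the empirical means of $P^4$ and $P^h$ are at most $C$, and that of $P^2$ is at least $1/2$. Hölder's inequality gives
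$$\frac1q\sum_i|P(X_i)|\ge\frac1C,\qquad\frac1q\sum_{i\notin I_l}|P(X_i)|\le C(\omega/\Lambda)^{1-1/h}\le C\omega\Lambda^{-1/2},$$
where we used $\omega/\Lambda\ge\Lambda^{-h/2}$. Since also $k^{-2}\le\omega\Lambda^{-1/2}$, it follows that
$$\Big|\gamma(P)-\frac1q\sum_{i\in I_l}P(X_i)\Big|\le\frac{\omega}{2q}\sum_{i\in I_l}|P(X_i)|.$$
By the Hahn–Banach theorem there are weights $w^l_i\in[1-\frac32\omega,1-\frac12\omega]$ for $i\in I_l$, with $w_i^l=0$ elsewhere, such that
$$\frac1q\sum_iw_i^lP(X_i)=(1-\omega)\gamma(P)$$
for all such $P$. For measurability, choose the solution of least Euclidean norm.

With $w^{-1}=0$ we have $w^{-1}\le w^0\le\dots\le w^K\le1$. The vectors $\nu_l=(w^l-w^{l-1})/(qp_l)$ have the required properties. $\square$

**Hybrid densities.** Give each labeling $\lambda:[k]\to\{0,\dots,K\}$ the weight $\prod_bp_{\lambda(b)}$. Put $J_l=\{b:\lambda(b)\ge l\}$. Call $\lambda$ *regular* if, for all $l\ge1$,
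$$|J_l|\le\Lambda\omega_lk,\qquad\sum_{b\in J_l}u_b\le\Lambda\omega_l\sqrt k,\qquad\sum_{b\in J_l}u_b^2\le\Lambda\omega_l.\tag{9}$$
By Markov's inequality, regular labelings have total weight at least $1-k\omega_{K+1}-3K/\Lambda\ge1-C/\Lambda$.

Fix a regular labeling. For $J\subset[k]$, define a subprobability measure $\mathsf M_J$ as follows. Draw $(X,G)$ and restrict to $\Omega$. Then draw $S_b\sim\nu_{\lambda(b)}$ independently for $b\in J$, and restrict to distinct indices. Put
$$\zeta_J=\sum_{b\in J}u_bX_{S_b},\qquad\tau_J^2=1-|u_J|^2.$$
Let $\mathcal N_l$ be the event that $|\sum_{\lambda(b)=j}u_bV_{S_b}|\le r$ for every $j\ge\max\{l,1\}$. For $0\le l\le K+1$, let $\alpha_l$ be the subprobability density of $\zeta_{J_l}+\tau_{J_l}\Xi$ under $\mathsf M_{J_l}$ restricted to $\mathcal N_l$.

Thus $\alpha_{K+1}$ is the constant $\mathrm{Prob}(\Omega)$. Property 1 of Lemma A.2 gives
$$\alpha_{\mathcal A}\ge\sum_{\lambda\text{ regular}}\Big(\prod_bp_{\lambda(b)}\Big)\alpha_0^{\lambda}.\tag{10}$$
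Define $\beta_l$ in the same way from $\mathcal A'$ and any regular labeling.

**Lemma A.3.** *If $0\le l\le K$ and $j\ge\max\{l,1\}$, then $\alpha_j=T_{\sqrt{t_l}}\varphi$ for some $\varphi\ge0$ with $\|\varphi\|_{L_3}\le\exp(Cr^2/t_l)$. In particular, $\|\alpha_j\|_{L_3}\le e^{Cr^2}$ for $j\ge1$.*

**Proof.** Let $J=J_j$, $t=t_l$ and $\varsigma^2=t-|u_J|^2\ge t/2$. Take for $\varphi$ the density of $(\zeta_J+\varsigma\Xi)/\sqrt t$ under $\mathsf M_J$ restricted to $\mathcal N_j$. Then $\alpha_j=T_{\sqrt t}\varphi$.

All entries of the vectors $\nu_0,\dots,\nu_K$ are at most $2k/q$. So $\mathsf M_J$ is at most $(2k)^{|J|}$ times the law under which $S_J$ is a uniform injection independent of $(X,G)$. Under the latter law,
$$Z=t^{-1/2}\Big(\sum_{b\in J}u_bG_{S_b}+\varsigma\Xi\Big)\sim\gamma.$$
Replacing $G$ by $X$ shifts $\Xi$ by $a=\varsigma^{-1}\sum_{b\in J}u_bV_{S_b}$, and $|a|^2\le2K^2r^2/t$ on $\mathcal N_j$. Consequently,
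$$\varphi(Z)\le(2k)^{|J|}\,\mathbf E\{\mathbf 1_{\mathcal N_j}e^{a^T\Xi-|a|^2/2}\mid Z\}.$$
Jensen's inequality gives $\|\varphi\|_{L_3}\le(2k)^{|J|}e^{2K^2r^2/t}$. Finally, $|J|\ln(2k)\le r^2$ by (9). $\square$

The next lemma performs one stage.

**Lemma A.4.** *Let $0\le l\le K$ and $\psi=T_{\sqrt{t_l}}\varphi$, where $\varphi$ is nonrandom and $0\le\varphi\le e^{D_l}$. Then*
$$\langle\alpha_l,\psi\rangle\ge\min\{1,\langle\alpha_{l+1},\psi\rangle\}-C\Lambda^{-2}.$$

**Proof.** By scaling down, we may assume that $\langle\alpha_{l+1},\psi\rangle\le1$. We may also assume that $\psi$ is not a.e. zero. Put $\Psi_J(\zeta)=\mathbf E\psi(\zeta+\tau_J\Xi)>0$. Starting from $J=J_{l+1}$, we insert the indices $b$ of label $l$ in increasing order. Write $J'=J\cup\{b\}$.

**1°. One insertion is a smoothing.** Let $t=t_l$, $\varsigma^2=1-t|u_J|^2$ and $\rho=\sqrt t\,u_b/\varsigma$. For fixed $\zeta$,
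$$\frac{\Psi_{J'}(\zeta+u_bx)}{\Psi_J(\zeta)}=T_\rho g(x),\qquad g(y)=\frac{\varphi(\sqrt t\,\zeta+\varsigma y)}{\Psi_J(\zeta)},$$
and $g$ is a probability density.

We claim that $\rho^2\le C\Lambda t/k$. For $l\ge1$ this follows from $\varsigma^2\ge1/2$. For $l=0$,
$$\varsigma^2=\varkappa+\sum_{b'\ge b,\ b'\notin J_1}u_{b'}^2,$$
and (3) gives $u_{b'}^2\ge e^{-2}u_b^2$ for $b\le b'\le b+k/\Lambda$. If $b+k/\Lambda\le k$, at least $k/(2\Lambda)$ of these indices lie outside $J_1$, which proves the claim. Otherwise $u_b^2\le e^2u_k^2\le2e^2\varkappa/k$, which proves it as well.

In particular, $\rho^2\max\{2D_l,M_l\}\le C\Lambda^{-2}\le1/\Lambda$.

**2°. A bound uniform in $\zeta$.** We show that on $\Omega$, outside an event of probability at most $e^{-2k^2}$, every insertion satisfies
$$\sum_i\nu_l(i)\min\{\Psi_{J'}(\zeta+u_bX_i),2\Psi_J(\zeta)\}\ge(1-k^{-2})\Psi_J(\zeta)-k^{-2}\tag{11}$$
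for all $|\zeta|\le2\sqrt q$.

Fix $\zeta$ with $\Psi_J(\zeta)\ge k^{-3}$. Then $g\le e^{2D_l}$, and Proposition 2.1 supplies nonrandom $P$ and $E$. The columns $G_i$ are independent Gaussians. Hence, except with probability $\exp(-q/(3k^6))$, at most $2qk^{-6}$ of them lie in $E$. These indices have $\nu_l$-mass at most $4k^{-5}$.

For every other index in the support of $\nu_l$, we have $\min\{T_\rho g(X_i),2\}\ge P(X_i)$. Property 3 of Lemma A.2, applied to $P$ and $P^2$, now gives
$$\sum_i\nu_l(i)\min\{T_\rho g(X_i),2\}\ge\gamma(P)-2k^{-5/2}\|P\|_{L_2}\ge1-k^{-2}.$$
So (11) holds at $\zeta$ with its last term replaced by $-k^{-3}$. The same is trivially true if $\Psi_J(\zeta)<k^{-3}$.

The functions $\Psi_J$ and $\Psi_{J'}$ are Lipschitz with constant at most $e^{D_l}\varkappa^{-1/2}\le e^{2k^2}$. It therefore suffices to treat an $e^{-3k^2}$-net of the ball, whose log-cardinality is at most $CN(k^2+\ln q)$. For $A$ large, a union bound over the net and the insertions proves the claim.

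**3°. A killed process.** Let $\mathsf Q_{J_{l+1}}$ be the measure $\Psi_{J_{l+1}}(\zeta_{J_{l+1}})\mathbf 1_{\mathcal N_{l+1}}\mathsf M_{J_{l+1}}$ with the exceptional event of 2° removed. Its mass lies between $\langle\alpha_{l+1},\psi\rangle-e^{-k^2}$ and $1$.

Obtain $\mathsf Q_{J'}$ from $\mathsf Q_J$ by choosing $S_b=i$ with probability
$$\pi(i)=\vartheta\,\nu_l(i)\,\mathbf 1\{i\notin S_J\}\min\Big\{\frac{\Psi_{J'}(\zeta_J+u_bX_i)}{\Psi_J(\zeta_J)},2\Big\}.$$
Here $\vartheta\le1$ is the largest factor for which $\sum_i\pi(i)\le1$. With the remaining probability the process is killed. By induction,
$$\mathsf Q_J\le\Psi_J(\zeta_J)\mathbf 1_{\mathcal N_{l+1}}\mathsf M_J.\tag{12}$$

We have $|\zeta_J|\le\|X\|_{\rm op}\le2\sqrt q$, so (11) applies. Excluding the indices already used costs at most $4k^2/q\le k^{-2}$. By (12), one insertion therefore loses mass at most
$$\int\Big(2k^{-2}+\frac{k^{-2}}{\Psi_J(\zeta_J)}\Big)d\mathsf Q_J\le3k^{-2}.$$
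The total loss is at most $3/k$. Also by (12), $\langle\alpha_l,\psi\rangle\ge\mathsf Q_{J_l}(\mathcal N_l)$. Since $\mathcal N_0=\mathcal N_1$, this completes the case $l=0$.

**4°. The displacement stays small.** Let $l\ge1$. Consider the increments $u_bV_{S_b}$ of the process, set to zero from the time of killing. Each has norm at most $u_b\sqrt{M_l}$. Since $\pi(i)\le2/(qp_l)$, its conditional mean has norm at most
$$u_b\|V\|_{\rm op}|\pi|\le5u_b\sqrt{2/p_l}.$$
Split the sum of the increments into a martingale and its compensator. By (9), its second moment is at most
$$2\Lambda\omega_lM_l+\frac{100(\Lambda\omega_l)^2k}{p_l}\le202\,k\Lambda^{-6}.$$
Since $r^2=k\Lambda^{-4}$, Markov's inequality gives $\mathsf Q_{J_l}(\mathcal N_l^c)\le202\Lambda^{-2}$. $\square$

**Proof of Theorem 2.1.**

**1°. Preliminary stages.** In the representation of Lemma A.3, replace $\varphi$ by $\varphi\mathbf 1\{\varphi\le e^{D_l}\}$. The discarded part has $L_2$-norm at most $e^{-D_l/2}\|\varphi\|_{L_3}^{3/2}$. Since $T_{\sqrt{t_l}}$ is a contraction, the inner product with any $\alpha_j$ or $\beta_j$, $j\ge1$, decreases by at most
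$$\exp\{(C-\Lambda/2)r^2/t_l\}\le1/k.\tag{13}$$

Initially $\langle\alpha_{K+1},\beta_{K+1}\rangle\ge1-1/k$. For $l=K,\dots,1$, apply Lemma A.4 twice. First replace $\alpha_{l+1}$ by $\alpha_l$, taking the truncated $\beta_{l+1}$ for $\psi$. Then replace $\beta_{l+1}$ by $\beta_l$, taking the truncated $\alpha_l$. We obtain
$$\langle\alpha_1,\beta_1\rangle\ge1-C\Lambda^{-2}.$$

**2°. Final stage.** Let $z=\max\{1,\langle\alpha_1,\beta_1\rangle\}$ and $d\mu=z^{-1}\alpha_1\beta_1\,d\gamma$. The mass of $\mu$ lies in $[1-C\Lambda^{-2},1]$. Put
$$E=\{\alpha_0<(1-1/\Lambda)\alpha_1\},\qquad\psi=z^{-1}\beta_1\mathbf 1_E\mathbf 1\{\beta_1\le e^{D_0}\}.$$
Lemma A.4 with $l=0$ gives
$$(1-1/\Lambda)\langle\alpha_1,\psi\rangle\ge\langle\alpha_0,\psi\rangle\ge\langle\alpha_1,\psi\rangle-C\Lambda^{-2}.$$
Together with (13), this yields $\mu(E)\le C/\Lambda$. The same holds for $E'=\{\beta_0<(1-1/\Lambda)\beta_1\}$. Integrating outside $E\cup E'$, we get $\langle\alpha_0,\beta_0\rangle\ge1-C/\Lambda$.

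This holds for every pair of regular labelings, so (i) follows from (5) and (10).

**3°. Protocols.** The polynomials in (6) form a space of dimension at most $(N+1)^{2dh}$. Summing variances over an orthonormal basis and applying Markov's inequality,
$$\gamma^q(\mathcal T^c)\le k^4(N+1)^{2dh}/q\le1/k.$$

Fix the randomness of the protocol. Its rejection region is a disjoint union of at most $2^{qm}$ rectangles. Intersect them with $\mathcal T\times\mathcal T$ and discard those having a side of measure below $e^{-qm}$. This removes $\mathbf P_0$-mass at most $2/k+(2/e)^{qm}$. Applying (i) to the remaining rectangles gives $\mathbf P_1\{\text{reject}\}\ge\mathbf P_0\{\text{reject}\}-C/\Lambda$. Averaging over the randomness proves (ii). $\square$

### A.4 Proof of Theorem 3.1

Put
$$K=\lceil4/\varepsilon\rceil,\quad k=2\lfloor s/4\rfloor,\quad\varpi=e^{-L/4},\quad q=\lfloor\varpi n/4\rfloor,\quad\bar\theta^2=\frac{\varepsilon L}{512N}.$$
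We use the testing problem of Section 2 with $N+k$ rows. Note that $\varepsilon\ln s\le L\le\ln(ns)$. For $c$ small and $s_0$ large, $q\ge\sqrt n\ge((N+k)k)^A$. Also
$$qm/B\gtrsim e^{3L/4}s^{-2/K}\ge s^{\varepsilon/4},$$
so $B+k+1\le qm$. Below, $o(1)$ refers to $s\to\infty$, uniformly in the other parameters.

**1°. The models.** Choose $k$ ordered coordinates on each machine. Let $e$ equal $+1$ on the first set, $-1$ on the second, and $0$ elsewhere. Let $z_\pm$ be the unit vectors with entries $(u,\pm u)/(\sqrt2|u|)$ on these coordinates. Put
$$\Sigma_0=I+(1-\varkappa)(z_+z_+^T-z_-z_-^T),$$
which on the chosen coordinates is the row covariance under $\mathbf P_1$.

Let $\phi^0\sim\mathcal N(0,\Sigma_0)$ and $y\sim\mathcal N(0,1)$ be independent. For $\theta>0$ with $k\theta^2\le1/2$, define
$$\phi=\phi^0+\theta ye,\qquad Q=\theta^2e^T\Sigma_0^{-1}e,\qquad\eta=\sigma\sqrt{1+Q}\,y.$$
Gaussian conditioning shows that (1) holds with
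$$\Sigma=\Sigma_0+\theta^2ee^T,\qquad x_*=\frac{\sigma\theta}{\sqrt{1+Q}}\Sigma_0^{-1}e.$$

We have $e\perp z_+$ and $|e|^2=2k$. From $u_1\sum_bu_b\ge|u|^2\ge ku_1^2/2$ we get $(e^Tz_-)^2\ge k$. Moreover,
$$\Sigma_0^{-1}e=e+(\varkappa^{-1}-1)(e^Tz_-)z_-.$$
This vector is $2k$-sparse, and its entries for $b\le k/2$ have magnitude at least $1/\varkappa$. Also $k\theta^2/\varkappa\le Q\le2k\theta^2/\varkappa$. Hence, on each machine, the $k/2$ entries of $x_*$ with $b\le k/2$ have magnitude at least
$$a=\frac{\sigma\theta}{\sqrt{\varkappa(\varkappa+2k\theta^2)}},$$
while $\|x_*\|_2\le2a\sqrt k$ and so $\|x_*\|_1\le2as$.

Clearly $\varkappa I\preceq\Sigma\preceq2I$. For $v=tz_-+v'$ with $v'\perp z_-$,
$$v^T\Sigma v\ge|v'|^2+\theta^2(kt^2/2-k|v'|^2)\ge\tfrac12k\theta^2|v|^2.$$
Thus $\Sigma\succeq\max\{\varkappa,k\theta^2/2\}I$.

**2°. Choice of $\theta\le\bar\theta$ and $\varkappa$.** Suppose first that $k\bar\theta^2\le2\kappa$, and take $\varkappa=\kappa$. As $\theta$ increases to $\bar\theta$, the value of $a$ increases from $0$ to at least $\sigma\bar\theta/(\sqrt5\kappa)$. Stop at $\bar\theta$, or earlier if $a$ reaches $R/(2s)$.

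Suppose next that $k\bar\theta^2>2\kappa$. For small $c$, this includes the case $N\le csL/\kappa$. Increase $\theta$ up to $\sqrt{2\kappa/k}$ with $\varkappa=\kappa$, and then decrease $\varkappa$. Stop when $a=R/(2s)$. On the second part of this path $a^2\ge2\sigma^2/(5k\varkappa)$, so $\varkappa\ge\sigma^2/R^2$.

In both cases the models belong to $\mathcal M$, we have $\ln(1/\varkappa)\le2s^c\le\Lambda$, and $a\gtrsim\sqrt\varepsilon\,\Delta/s$.

**3°. Simulating the sample.** Using the first $N$ rows of $(X,Y)$, the machines build a regression sample without communication. They draw $\mathbf y\sim\mathcal N(0,I_N)$ from shared randomness and use $\sigma\sqrt{1+Q}\,\mathbf y$ as the responses. Note that $Q$ does not depend on the support. Put $\mu=\theta\mathbf y$, and let $f_\mu$ be the Lebesgue density of $\mathcal N(\mu,I_N)$.

The first machine proceeds as follows.

1. It marks a uniformly random set of its coordinates, of size $k+\mathrm{Bin}(n/2-k,\varpi)$. With probability $1-o(1)$ there are at least $q$ marks. Otherwise it fills its columns arbitrarily.
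2. It assigns the $q$ columns of $X$, completed by fresh standard Gaussian columns, to the marks in uniformly random order. It adds $\mu$ to each.
3. It retains a resulting column $x$ with probability $\min\{1,f_0(x)/(\varpi f_\mu(x))\}$.
4. It fills all other positions independently from the density proportional to $(f_0-\varpi f_\mu)_+$.

The second machine does the same with $Y$ and $-\mu$.

Under $\mathbf P_1$, compare this with the ideal experiment in which the $2k$ columns indexed by $S,S'$ are always placed and retained. There, their positions are uniform, and every other position is marked independently with probability $\varpi$. The other columns are therefore independent, with density
$$\min\{\varpi f_{\pm\mu},f_0\}+(f_0-\varpi f_{\pm\mu})_+=f_0.$$
So the ideal experiment produces exactly a sample from 1°, with random support.

With probability $1-o(1)$, $|\mu|^2\le2N\bar\theta^2=\varepsilon L/256$. Under $f_\mu$, the variable $\ln(f_\mu/f_0)$ is $\mathcal N(|\mu|^2/2,|\mu|^2)$. A column can be rejected only if this variable exceeds $L/4$, which has probability at most $e^{-2L/\varepsilon}\le s^{-2}$. By a union bound over the $2k$ columns, the two experiments agree with probability $1-o(1)$.

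**4°. Estimation gives a test.** Say that the estimator *succeeds* if fewer than $k/4$ coordinates have error at least $a/2$. Run it on the simulated sample. Let $\hat S\subset[q]$ index the columns of $X$ assigned to coordinates with $|\hat x_j|\ge a/2$, and define $\hat S'$ likewise. Replace an empty set by $\{1\}$.

On success, each of these sets has at most $2k$ elements and contains at least $k/4$ columns of weight $u_1$. On each of the $k$ unused rows, the sums $\sum_{i\in\hat S}X_i$ and $\sum_{i\in\hat S'}Y_i$ then have correlation at least
$$\frac{(ku_1/4)^2}{2k}\ge\frac1{64}.$$
Their signs agree with probability at least $\frac12+\frac1{250}$. Under $\mathbf P_0$, the signs are independent and fair.

The first machine sends its $k$ signs. The second accepts if the fraction of agreements exceeds $\frac12+\frac1{500}$. This protocol uses $B+k+1\le qm$ bits. It accepts with probability $o(1)$ under $\mathbf P_0$, and with probability at least $\mathrm{Prob}\{\text{success}\}-o(1)$ under $\mathbf P_1$.

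By Theorem 2.1(ii), the probability of success, averaged over supports, is $o(1)$. Hence for some support, with probability at least $9/10$, at least $k/4$ coordinates have error at least $a/2$. The three bounds follow from $a\gtrsim\sqrt\varepsilon\,\Delta/s$ and $\Sigma\succeq\kappa I$. $\square$

### A.5 Proof of Proposition 3.1

**1°.** The second machine sends its half of the first $\lceil Cs\ln n\rceil$ rows. The first machine forms their empirical covariance $\tilde\Sigma$. Starting from $x^0=0$, it computes
$$x^{t+1}\in\mathop{\rm Argmin}_{x\ s\text{-sparse}}\Big\{\tfrac12\|x-x^t\|_{\tilde\Sigma}^2-x^Tg^t\Big\},$$
where $g^t$ approximates $\Phi^T(\eta-\Phi x^t)/N$. Obtaining $g^t$ takes $O(n+N)$ transmitted numbers. All transmitted numbers are clipped and rounded to $O(w)$ bits, with signals and residuals measured in units of $\sigma$. After $O(w)$ iterations, the last iterate is transmitted and output. The cost is as stated.

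**2°.** Let $\hat\Sigma=\Phi^T\Phi/N$. Standard Wishart and $\chi^2$ deviation bounds, with a union bound over at most $n^{3s}$ supports, give the following with probability at least $1-1/n$. All entries of $\Phi$ and $\xi$ are $O(nN)$ in magnitude. For all $v,v'$ with joint support of size at most $3s$, and for $\Sigma'\in\{\hat\Sigma,\tilde\Sigma\}$,
$$|v^T(\Sigma'-\Sigma)v'|\le\tfrac1{10}\|v\|_\Sigma\|v'\|_\Sigma,\qquad\frac{|v^T\Phi^T\xi|}N\lesssim\sqrt{\frac{s\ln n}N}\,\|v\|_\Sigma.$$
Since $\|v\|_1\le\sqrt{3s/\kappa}\,\|v\|_\Sigma$, rounding errors of size $e^{-Cw}$ are absorbed in these bounds.

Put $\delta^t=x^t-x_*$. Comparing $x^{t+1}$ with the feasible point $x_*$ gives
$$\tfrac12\|\delta^{t+1}\|_{\tilde\Sigma}^2\le(\delta^{t+1})^T(\tilde\Sigma\delta^t+g^t).$$
Up to rounding, $g^t=-\hat\Sigma\delta^t+\sigma\Phi^T\xi/N$. Therefore
$$\|\delta^{t+1}\|_\Sigma\le\tfrac49\|\delta^t\|_\Sigma+C\sigma\sqrt{s\ln n/N}.$$
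By induction the iterates stay in the range where no clipping occurs. Since $\|\delta^0\|_\Sigma\le\sqrt2R$, the first bound follows after $O(w)$ iterations. The second follows because $\delta^t$ is $2s$-sparse. $\square$

## References

[1] Y. Bekri, S. Ilandarideva, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882.

[2] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[3] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[4] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421.

[5] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

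[6] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

[7] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[9] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[10] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[11] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.

[12] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

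[13] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[14] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[15] J. Y. Tan, G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

[16] Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

[17] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[18] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[19] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[20] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

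[21] M. Pilanci, M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

[22] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[23] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[24] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
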